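# Multi-Armed Bandits with Temporally-Partitioned Rewards of Unknown Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with temporally-partitioned rewards, each pull pays out over many later rounds. Existing algorithms for this model are told how the reward is spread and which pull produced each payment. We give an algorithm that needs neither. It knows only the number of arms $K$ and observes only the total paid in each round. Its regret after $T$ rounds is $O(\sqrt{KT\ln T}+KD\ln T)$, where $D$ measures the mean delay. Spreads may be unbounded, arm-dependent and correlated with the reward, and a truncated bound covers infinite means. For summed feedback, guarantees of this form previously required a delay bound as input. We also prove lower bounds on the cost of this adaptivity. The factor $K$ in the delay term is necessary up to logarithms. With two arms, the factor $\ln T$ is necessary up to $\ln\ln T$. Finally, logarithmic gap-dependent regret forces an additive term $\exp(\Omega(\sqrt{\tau_{\max}}))$ when the maximum delay $\tau_{\max}$ is unknown.

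## 1 Introduction

In a multi-armed bandit (MAB), a learner repeatedly pulls one of $K$ arms and collects a random reward. In the MAB with temporally-partitioned rewards (TP-MAB) of [Romano et al., 2022], that reward arrives in pieces over $\tau_{\max}$ rounds. The $\beta$-spread model of [van den Broek et al., 2023] lets the pieces follow a non-uniform profile. Their guarantee requires the learner to know $\tau_{\max}$, the profile, and the origin of every piece. They ask for extensions to unbounded profiles, arm-specific profiles and variable time spans.

Consider a course platform that promotes one course at a time and records its total watch time. A promotion may keep generating watch time for days or for months. The platform does not know which, and it may be unable to trace a viewing to a promotion. A course that looks poor may simply be slow.

Can a learner in this position do nearly as well as one that is told the delay? Small delays pose no difficulty, since tuning an existing algorithm for delay $\sqrt{T/K}$ costs only logarithmic factors. The question concerns delays between $\sqrt{T/K}$ and $T/K$, where the delay dominates the regret. Tuning for the top of that range makes the known bounds linear in $T$, even if there is no delay at all. We show that one algorithm handles the whole range.

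#### Our Contributions

1. We give an algorithm, `TP-Staircase`, with regret $O(\sqrt{KT\ln T}+KD\ln T)$ and no input other than $K$. It also adapts to heavy tails and to small variance (Theorem 3).
2. With a known horizon, a variant has the minimax leading term $\sqrt{KT}$. Given also an upper bound $\tau$ on the span, another variant has logarithmic regret and pays only for $\sqrt\tau$, however loose the bound is (Theorem 4).
3. We prove that guarding against a span $\tau$ costs order $\sqrt\tau$ per arm, even on undelayed instances (Theorem 1).
4. We prove that no single algorithm has a delay term $O(D)$, even for two arms (Theorem 2).

## 2 Background and Related Work

**Labelled feedback.** If each reward arrives in one labelled report, the learner can count the missing reports and needs no delay bound [Joulani et al., 2013; Lancewicki et al., 2021; Han, 2026]. This fails when a late reward looks like a zero. For that case, [Manegueu et al., 2020] assume delay tails at most $h^{-\gamma}$ and obtain regret $O(T^{1-\gamma}(K\ln T)^\gamma)$ for known $\gamma\le1/2$. To adapt to $\gamma$, they also assume a matching lower bound on the tails. The TP-MAB algorithms above also use labels.

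**Summed feedback.** [Pike-Burke et al., 2018] introduced stochastic bandits in which only the sum of arriving rewards is seen. Given a bound $d$ on the mean delay, they prove regret $O(\sqrt{KT\ln K}+Kd\ln T)$. [Garg and Akash, 2019] obtain this bound for rewards split arbitrarily over $d$ rounds, and ask about unknown $d$. The extension to reinforcement learning in [Mondal and Aggarwal, 2023] also takes a delay bound as input.

The closest work is [Wang et al., 2021], whose model we adopt. Their algorithm needs no delay information and has regret $O(\sum_i\ln T/\Delta_i)$ plus a term that depends on the delay but not on $T$. Corollary 1 shows that such a term cannot be polynomial in the delay.

**Techniques.** Our algorithm uses the up-and-down method of [Dixon and Mood, 1948], with unequal steps as in [Kaernbach, 1991]. Randomizing against an unknown baseline is standard in semiparametric bandits [Krishnamurthy et al., 2018] and switchback experiments [Hu and Wager, 2022]. Giving every arm another chance in each phase follows [Gupta et al., 2019]. A conflict between gap-dependent and worst-case guarantees, analogous to Corollary 1, arises for an unknown reward range [Hadiji and Stoltz, 2023].

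## 3 Problem Formulation

There are $K\ge2$ arms and $T\ge K$ rounds. Each arm has an unknown distribution over nonnegative sequences $(X_0,X_1,\dots)$ with $\sum_jX_j\le1$. We call $j$ the *lag*. The pull in round $u$ draws a fresh sequence $(X_{u,j})_{j\ge0}$ from the chosen arm. After round $t$ the learner sees only
$$Y_t=\sum_{u\le t}X_{u,t-u}.$$
A learner with labelled feedback can compute $Y_t$, so our upper bounds also hold in the original TP-MAB setting. The lower bounds concern summed feedback.

Let $\mu_i=\mathbb E_i\sum_jX_j$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

**Definition 1 (Regret).** $\mathcal R_T=\sum_i\Delta_i\,\mathbb E[N_i(T)]$, where $N_i(T)$ counts the pulls of arm $i$ in the first $T$ rounds.

**Definition 2 (Spread parameters).** Let
$$b(h)=\max_i\mathbb E_i\sum_{j\ge h}X_j,\qquad D(x)=\sum_{1\le h\le x}b(h),\qquad v=\max_i\sup_J\operatorname{Var}_i\Big(\sum_{j\in J}X_j\Big),$$
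where $J$ ranges over intervals of lags. Write $D=D(\infty)$. The span $\tau_{\max}$ is the least $h\ge1$ with $b(h)=0$, and may be infinite.

Always $v\le1/4$ and $D\le\tau_{\max}$. If whole rewards arrive after a random delay whose law is common to all arms, then $D$ is at most its mean.

In the $\beta$-spread model, lags form groups of size $\phi$ and group $k$ pays at most $B(k)$. Hence $D\le\phi\sum_kkB(k)$. If the group totals are independent, then also $v\le\frac94\sum_kB(k)^2$, because an interval consists of whole groups and at most two partial ones.

We write $\lesssim$ for inequality up to an absolute constant.

### 3.1 Our Solution Approach: Short Probes and Long Waits

Earlier algorithms for summed feedback evaluate an arm by playing it for longer than the delay. However, only the wait has to be long, and the wait can be spent on a good arm $a$.

Insert $m$ pulls of arm $i$ into a stretch of order $n$ pulls of $a$. The total reward changes by $m(\mu_i-\mu_a)$, against noise of order $\sqrt n$. So a probe with regret about $\sqrt n$ can compare the arms on everything they pay within $n$ rounds. For $n\approx T/K$, probing all arms costs about $\sqrt{KT}$.

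The obstacle is reward from older pulls. Its size is unknown and may far exceed $\sqrt n$, so the right $m$ is unknown too. We place each probe at random, which gives the old reward a random sign. We then raise $m$ after a favourable outcome and lower it otherwise. For a better arm, $m$ drifts upward however large the disturbance is. For a worse arm, the cost of the probes is bounded by the disturbance that actually occurred.

## 4 Lower Bounds on Regret

Fix $\rho\in(0,1/8]$ and means in $[1/8,1/2]$. Let $\nu$ be the undelayed instance in which arm $i$ pays $\mu_i+\eta$ at lag $0$, where $\eta$ has density $\rho^{-1}\cos^2(\pi x/2\rho)$ on $[-\rho,\rho]$.

For a suboptimal arm $i$ and an integer $\tau\ge1$, let $\nu^{i,\tau}$ give arm $i$ an extra $2\Delta_i/\tau$ at each lag $0,\dots,\tau-1$. Here $\Delta_i$ is the gap in $\nu$. This is a valid instance with $\tau_{\max}=\tau$, $D\le\Delta_i\tau$ and $v\le\rho^2$.

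**Theorem 1.** *If $\Delta_iT\ge\rho\sqrt\tau$, then every algorithm satisfies*
$$\Delta_i\,\mathbb E_\nu[N_i(T)]\ge\frac{\rho\sqrt\tau}{64}\qquad\text{or}\qquad\mathcal R_T(\nu^{i,\tau})\ge\frac{\Delta_iT}{4}.$$

**Corollary 1.**

*(a) Let $\tau\le T$. Suppose an algorithm has regret below $T/16$ whenever $\tau_{\max}\le\tau$ and $v\le\rho^2$. Then its regret is at least $(K-1)\rho\sqrt\tau/64$ on an undelayed instance with $v\le\rho^2$ and gaps $1/4$.*

*(b) Suppose an algorithm has regret at most $A$ on all undelayed instances. Put $\tau=\lfloor(512A/(K-1))^2\rfloor+1$. For every $d\in[\tau^{3/2}/T,\tau/4]$, its regret is at least $dT/(4\tau)$ on some instance with $D\le d$.*

*(c) Let $K=2$. Suppose $\mathcal R_T\le C\ln T/\Delta+f(\tau_{\max})$ for all $T$ and all instances with gap $\Delta>0$ and finite span, where $C$ is a constant and $f$ is finite. Then $f(\tau)\ge\exp(\Omega(\sqrt\tau))$.*

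For $A=\tilde\Theta(\sqrt{KT})$, part (b) gives regret $\tilde\Omega(Kd)$ for all $d$ from about $\sqrt{T/K}$ to about $T/K$. The next theorem shows that a logarithmic factor is needed as well.

**Theorem 2.** *Let $K=2$ and let $T$ be sufficiently large. If an algorithm satisfies $\mathcal R_T\le T^{2/3}+\Lambda D$ on all instances, then*
$$\Lambda\ge\frac{\ln T}{1000\ln\ln T}.$$

#### Comparison with Earlier Lower Bounds

The lower bounds of [Romano et al., 2022] and [van den Broek et al., 2023] concern the coefficient of $\ln T$ for a fixed, known spread. Theorems 1 and 2 hold at finite horizons and measure the cost of using one algorithm for many spreads.

#### Proof Sketch for Theorems 1 and 2

In Theorem 1, a few pulls of arm $i$ produce extra reward that is spread too thinly to notice. In Theorem 2, both arms carry a small random tail, which creates a disturbance that grows in stages. The growth could stop at any stage, so the learner cannot afford probes large enough for the next one. A delayed reward therefore stays hidden for order $\ln T/\ln\ln T$ stages. Appendices A and B give the full proofs.

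## 5 Proposed Algorithm and Regret Upper Bound

### 5.1 Proposed Algorithm: `TP-Staircase`

The algorithm keeps an *incumbent* arm $a$ and tests *challengers* against it.

**Algorithm 1.** Start with $S=\{1,\dots,K\}$ and $a=1$. In phase $p=1,2,\dots$:

1. Set $n=2^p$, $L=10^5\lceil\ln(Kn)\rceil$, and levels $\ell_i=0$ for all $i\in S$.
2. Perform $M=L|S|$ *trials*, each as follows.
   - Draw a challenger $i\in S$ and a sign $s\in\{\pm1\}$ uniformly and independently. Set $m=\min\{2^{\ell_i},n\}$. The trial is *full* if $m=n$.
   - Play five consecutive blocks $B_0,\dots,B_4$ of $n$ rounds each. Pull $i$ in the first $m$ rounds of $B_1$ if $s=1$, and of $B_3$ if $s=-1$. Pull $a$ in all other rounds.
   - Compute $Z=s\big(\sum_{t\in B_1\cup B_2}Y_t-\sum_{t\in B_3\cup B_4}Y_t\big)$.
   - If $Z\ge-20$, the trial *passes* and $\ell_i\leftarrow\ell_i+5$. Otherwise it *fails* and $\ell_i\leftarrow\max\{\ell_i-1,0\}$.
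3. An arm $i\ne a$ *qualifies* if it had at least $L/2$ full trials in this phase. Its score is a median of $Z$ over those trials. The incumbent qualifies with score $0$.
4. Replace $a$ by a qualified arm of highest score.

The set $S$ stays fixed, except in the variant of Theorem 4(a).

### 5.2 Regret Upper Bound of `TP-Staircase`

**Theorem 3.** *For every instance and every $T\ge K$, `TP-Staircase` satisfies*
$$\mathcal R_T\lesssim\sqrt{KT\ln T}+K\ln T\cdot D\Big(\frac{T}{K\ln T}\Big).$$
*The bound also holds with its first term replaced by $\sqrt{vKT\ln T}+K\ln^2T$.*

**Theorem 4.** *Suppose $T$ is known.*

*(a) Given any $\tau\ge\tau_{\max}$, a variant of the algorithm satisfies, on instances with a unique optimal arm,*
$$\mathcal R_T\lesssim\ln T\sum_{i:\Delta_i>0}\Big(\frac v{\Delta_i}+D+\sqrt{v\tau}+\ln\frac{2\tau}{\Delta_i}\Big).$$

*(b) Given no delay information, another variant satisfies $\mathcal R_T\lesssim\sqrt{KT}+K(1+D)\ln^2T$.*

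#### Comparison with Earlier Upper Bounds

Theorem 3 has the delay term of the general bound in [Pike-Burke et al., 2018], without knowledge of the mean delay. Its first term has $\ln T$ in place of $\ln K$. Theorem 4(b) removes that logarithm at the cost of one more in the delay term.

If $b(h)\lesssim h^{-\gamma}$ with $\gamma\le1/2$, Theorem 3 gives $O(T^{1-\gamma}(K\ln T)^\gamma)$. This is the rate of [Manegueu et al., 2020], obtained without labels, without knowing $\gamma$, and without a lower bound on the tails. Their impossibility theorem for adaptation covers only algorithms with regret below $T^{1-\gamma}/8$, so there is no contradiction.

For $\beta$-spread rewards with independent groups, the first two terms of Theorem 4(a) recover the quantities $\sum_kB(k)^2$ and $\phi\sum_kkB(k)$ in the bound of [van den Broek et al., 2023]. The second carries an extra factor $\ln T$, but the learner is not given $B$. By Corollary 1(a), the term $\sqrt{v\tau}$ cannot be removed under summed feedback.

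#### Proof Sketch of Theorems 3 and 4

We first write $Z$ as $m(\mu_i-\mu_a)$ plus an error. The staircase bounds the cost of all probes by the total error, up to a constant per trial. An optimal arm that is noticeably better than $a$ soon reaches full trials, so the next incumbent's gap is bounded by the average error divided by $n$. Finally, old reward in a phase with block length $n$ has lag greater than $n$, so summing over phases gives $\sum_p2^pb(2^p)\le2D$. Appendices C and D give the full proofs.

## 6 Concluding Remarks and Future Work

Regret $\tilde O(\sqrt{KT}+KD)$ is achievable for temporally-partitioned rewards without knowing the spread, the span or the origin of any payment. The price is that regret on easy instances can no longer be logarithmic. Our results are theoretical, and the constants have not been optimized.

Three questions remain.

1. We show that the factors $K$ and $\ln T$ are separately needed, up to lower-order factors. Can their product be replaced by their sum?
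2. Can one algorithm achieve $O(\sqrt{KT}+KD\ln T)$?
3. Does the method extend to linear or contextual bandits?

## References

- Audibert and Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Dixon and Mood. A method for obtaining and analyzing sensitivity data. JASA, 1948.
- Garg and Akash. Stochastic bandits with delayed composite anonymous feedback. arXiv:1910.01161, 2019.
- Gupta, Koren and Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- Hadiji and Stoltz. Adaptation to the range in K-armed bandits. JMLR, 2023.
- Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
- Hu and Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.
- Joulani, György and Szepesvári. Online learning under delayed feedback. ICML, 2013.
- Kaernbach. Simple adaptive testing with the weighted up-down method. Perception & Psychophysics, 1991.
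- Krishnamurthy, Wu and Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- Lancewicki, Segal, Koren and Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- Manegueu, Vernade, Carpentier and Valko. Stochastic bandits with arm-dependent delays. ICML, 2020.
- Mondal and Aggarwal. Reinforcement learning with delayed, composite, and partially anonymous reward. TMLR, 2023.
- Pike-Burke, Agrawal, Szepesvári and Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.
- Romano, Agostini, Trovò, Gatti and Restelli. Multi-armed bandit problem with temporally-partitioned rewards: when partial feedback counts. IJCAI, 2022.
- van Beek. An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1972.
- van den Broek, Litjens, Sagis, Siecker, Verbeeke and Gajane. Multi-armed bandits with generalized temporally-partitioned rewards. arXiv:2303.00620, 2023.
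- Wang, Wang and Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. AAAI, 2021.

## A Proof of Theorem 1 and Corollary 1

Put $m=\rho\sqrt\tau/(16\Delta_i)\le T/16$. Let $Q$ be the law of the interaction when only the first $\lfloor m\rfloor$ pulls of arm $i$ generate the extra reward. The event $\{N_i(T)\le m\}$ has the same probability under $Q$ and under $\nu^{i,\tau}$.

Given the history and the current action, the law of $Y_t$ under $Q$ is its law under $\nu$ shifted by some $u_t$. On every path, $0\le u_t\le2\Delta_im/\tau$ and $\sum_tu_t\le2\Delta_im$. Hence $\sum_tu_t^2\le\rho^2/64$.

Let $q$ be the square root of the noise density. It is absolutely continuous, with $\int(q')^2=\pi^2/(4\rho^2)$. Therefore
$$\int q(x)q(x-u)\,dx=1-\tfrac12\|q-q(\cdot-u)\|_2^2\ge1-\frac{\pi^2u^2}{8\rho^2}.$$

The Hellinger affinity of the two interaction laws is an expectation of the product of these one-step affinities. The expectation is under the process whose conditional densities are the normalized geometric means. On every path the product is at least $1-\pi^2/512$. So the total variation distance is at most $\sqrt{2\pi^2/512}<1/4$.

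If the first alternative of the theorem fails, then $\mathbb E_\nu N_i(T)<m/4$. Thus $\{N_i(T)\le m\}$ has probability at least $3/4$ under $\nu$, and at least $1/2$ under $\nu^{i,\tau}$. In the latter instance every other arm has gap at least $\Delta_i$. The regret is at least $\Delta_i(T-m)/2\ge\Delta_iT/4$. ∎

For the corollary, take $\mu_1=1/2$ and all other means $1/2-\Delta$.

- For (a), take $\Delta=1/4$ and sum the first alternative over the suboptimal arms.
- For (b), take $\rho=1/8$ and $\Delta=d/\tau$. Since $(K-1)\sqrt\tau/512>A$, the first alternative fails for some arm.
- For (c), take $\rho=1/8$, $\Delta=1/4$ and $T=\lfloor\exp(\sqrt\tau/(4096C))\rfloor$. For large $\tau$, the regret on $\nu$ is at most $4C\ln T+f(1)<\sqrt\tau/512$. Hence $T/16\le4C\ln T+f(\tau)$. ∎

## B Proof of Theorem 2

Put $\lambda=\ln T$. We may assume $\Lambda\le\lambda$. Set
$$J=\Big\lfloor\frac{\lambda}{24\ln\lambda}\Big\rfloor,\qquad w=\lfloor T/J\rfloor,\qquad\sigma_k=T^{2/3}\lambda^{6k},$$
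so that $\sigma_J\le T^{11/12}$. In this proof rounds start at $0$, and stage $k\in\{1,\dots,J\}$ is $[(k-1)w,kw)$. Sequences vanish at negative indices, $*$ denotes convolution, and $\mathbf 1$ is the all-ones sequence.

**Step 1: The instances.** For $t$ in stage $k$, draw $\zeta(t)\sim\mathcal N(0,\sigma_k^2/w^3)$ independently. Let $\kappa=w^{-1}\mathbf 1_{[0,w)}$, and set
$$\theta(t)=\lambda\sigma_k/w^2+(\kappa*\zeta)(t),$$
with $\theta(t)=0$ for $t\ge Jw$. The second term has variance at most $\sigma_k^2/w^4$. Let $E$ be the event that $0\le\theta(t)\le2\lambda\sigma_k/w^2$ for all $k$ and all $t$ in stage $k$. Then $\mathbb P(E)\ge1-2Te^{-\lambda^2/2}=1-o(1)$. On $E$,
$$\sum_{j<kw}\theta(j)\le\frac{4\lambda\sigma_k}w,\qquad\sum_{j<kw}j\theta(j)\le4\lambda^2\sigma_k.\tag{1}$$

Let $\psi=(\mathbf 1_{[w,2w)}-\mathbf 1_{[2w,3w)})/(2w^2)$ and $g=\mathbf 1*\kappa*\psi$. The sequence $\mathbf 1*\psi$ is a nonnegative tent of mass $1/2$. So $g$ is nonnegative, has mass $1/2$, and is supported in $[w,4w)$.

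Given $\zeta$, define two instances with deterministic rewards.

- In the *null* instance, both arms pay $\theta(j)$ at lag $j$, and arm 1 pays an extra $1/4$ at lag $0$.
- In the *alternative*, arm 2 additionally pays $g(j)$ at lag $j$.

On $E$ and for large $T$, both are valid, and the alternative has $D\le4\lambda^2\sigma_J+2w\le3w$. Extend the algorithm arbitrarily to all real observations, so that both processes are defined off $E$. Let $\mathbb P_0$ and $\mathbb P_1$ be their laws, including the draw of $\zeta$.

**Step 2: Arm 2 is rarely pulled under the null.** Let $N(k)$ count its pulls in the first $k$ stages. Fix $\zeta\in E$. Deleting $\theta(j)$ for $j\ge kw$ leaves those stages unchanged and, by (1), gives an instance with $D\le4\lambda^2\sigma_k$. The assumed guarantee on that instance yields
$$\mathbb E_0[N(k)\mid\zeta]\le4(T^{2/3}+4\lambda^3\sigma_k)\le20\lambda^3\sigma_k.$$
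Let $G=\{N(k)\le\lambda^5\sigma_k\text{ for all }k\le J\}$. By Markov's inequality, $\mathbb P_0(G)\ge\mathbb P(E)-20J/\lambda^2=1-o(1)$.

**Step 3: The same holds under the alternative.** Let $a(t)$ indicate a pull of arm 2. Apart from terms known to the learner, the observation at time $t<Jw$ is $(\mathbf 1*\kappa*z)(t)$. Here $z=\zeta$ under the null and $z=\zeta+\psi*a$ under the alternative. So the actions are the same randomized function of past values of $z$ in both cases.

For $t$ in stage $k$, the shift $(\psi*a)(t)$ depends only on earlier stages and has magnitude at most $N(k-1)/(2w^2)$. Let $Q$ be the process that applies this shift in stage $k$ only if $N(k-1)\le\lambda^5\sigma_{k-1}=\sigma_k/\lambda$. It agrees with the alternative until $G$ is violated, so $Q(G)=\mathbb P_1(G)$. For the laws of $(a,z)$, the chain rule gives
$$\mathrm{KL}(Q\,\|\,\mathbb P_0)\le\sum_{k=1}^Jw\Big(\frac{\sigma_k}{2\lambda w^2}\Big)^2\frac{w^3}{2\sigma_k^2}=\frac J{8\lambda^2}=o(1).$$
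By Pinsker's inequality, $\mathbb P_1(G\cap E)=1-o(1)$.

**Final step.** Some $\zeta\in E$ therefore has $\mathbb P_1(G\mid\zeta)\ge3/4$. In that alternative, arm 1 has gap $1/4$, so
$$T^{2/3}+3\Lambda w\ge\mathcal R_T\ge\tfrac3{16}(Jw-\lambda^5\sigma_J)\ge Jw/8.$$
For large $T$ this gives $\Lambda\ge J/25\ge\lambda/(1000\ln\lambda)$. ∎

## C Proof of Theorem 3

### C.1 Preliminaries

**Fact 1** (Berry–Esseen; [van Beek, 1972]). *Let $\xi_j$ be independent and centered, with total variance $V>0$. The distribution function of $V^{-1/2}\sum_j\xi_j$ is uniformly within $V^{-3/2}\sum_j\mathbb E|\xi_j|^3$ of the standard normal one.*

If $|\xi_j|\le2$, it follows that
$$\mathbb P\Big(\sum_j\xi_j\ge-20\Big)\ge\frac25.\tag{2}$$
Indeed, for $V\ge400$ the error in Fact 1 is at most $2/\sqrt V\le1/10$. For $V<400$, Cantelli's inequality bounds the complementary probability by $V/(V+400)\le1/2$.

**Fact 2.** *Suppose adapted variables $\chi_k\in[0,1]$ have conditional means that sum to at most $y$ almost surely. Then $\mathbb P(\sum_k\chi_k\ge z)\le\exp((e-1)y-z)$.*

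This follows from $e^\chi\le1+(e-1)\chi$ and the resulting exponential supermartingale.

### C.2 One Trial

Let $\mathcal F$ contain everything generated before the trial, including the unpaid parts of earlier rewards. Let $I$ be the total that pulls made before the trial pay during $B_1,\dots,B_4$. Then $I$ is $\mathcal F$-measurable. Define the error $W=|Z-m(\mu_i-\mu_a)|$.

**Lemma 1.** *We have $W\le I+4nb(n)+|\xi|$, where $\mathbb E[\xi^2\mid\mathcal F,i,s]\le20nv$. If $\mu_i-\mu_a\ge2b(n)$, the trial passes with probability at least $1/5$ given $\mathcal F$ and $i$.*

*Proof.* Number the rounds of the trial $1,\dots,5n$. Let $\omega$ equal $1$ on $(n,3n]$, $-1$ on $(3n,5n]$, and $0$ elsewhere. Then
$$Z=s\sum_u\sum_j\omega(u+j)X_{u,j}.$$
Earlier pulls contribute $sU_0$, where $U_0$ is $\mathcal F$-measurable and $|U_0|\le I$.

Given $(\mathcal F,i,s)$, the $5n$ pulls of the trial contribute independent terms. Each is a difference of sums over two disjoint intervals of lags. It therefore lies in $[-1,1]$ and has variance at most $4v$. Let $\xi$ be the centered sum of these terms.

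To compute their mean, put $f_k(u)=\sum_j\omega(u+j)\mathbb E_kX_j$. The mean is
$$s\sum_{u=1}^{5n}f_a(u)+\sum_{u\text{ in the probe}}s\big(f_i(u)-f_a(u)\big).$$
The sum $\sum_{u=1}^{5n}\omega(u+j)$ vanishes for $j\le n$ and always has magnitude at most $2n$. So the first term is $sU_1$, where $U_1$ is $\mathcal F$-measurable and $|U_1|\le2nb(n)$.

For each of the $m$ probe rounds $u$ and each $j\le n$, we have $s\,\omega(u+j)=1$. Hence $\mu_k-2b(n)\le sf_k(u)\le\mu_k$ for every arm $k$. Altogether,
$$Z=m(\mu_i-\mu_a+\varepsilon)+s(U_0+U_1)+\xi,\qquad|\varepsilon|\le2b(n).$$
This proves the bound on $W$.

If $\mu_i-\mu_a\ge2b(n)$, the first term is nonnegative. The second is nonnegative for at least one of the two signs. Given that sign, (2) shows that $\xi\ge-20$ with probability at least $2/5$. ∎

### C.3 One Phase

**Lemma 2.** *In every phase, on every sample path,*
$$\sum_{\text{trials}}m(\mu_a-\mu_i)\le\sum_{\text{trials}}(63W+1261).$$

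*Proof.* It suffices to treat the trials of one arm with $\delta=\mu_a-\mu_i>0$. The potential $\sum_{r=1}^{\ell_i}\min\{2^r,n\}$ starts at zero and is nonnegative. A pass raises it by at most $62m$. A failure lowers it by $m$, except at level zero, where $m=1$. Thus
$$\sum_{\text{trials}}m\le63\sum_{\text{passes}}m+\#\text{trials}.$$
On a pass, $-20\le Z\le-m\delta+W$, so $m\delta\le W+20$. Multiplying the display by $\delta\le1$ completes the proof. ∎

Let $\bar I$ be the average of $I$ over the $M$ trials of the phase, and set
$$\sigma=\lceil80\bar I\rceil+4nb(n)+40\sqrt{nv}.$$

**Lemma 3.** *Suppose $S$ contains $a$ and an optimal arm $i^*$, and $L=10^5l$ for an integer $l\ge\ln(Kn)$. Given everything before the phase, the following hold with probability at least $1-e^{-2l}$.*

*(i) If $\Delta_a\ge2b(n)$, then $i^*$ qualifies.*

*(ii) The next incumbent has gap at most $2\sigma/n$.*

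*(iii) Every qualified arm $i$ has $\mu_a-\mu_i\le32(\sigma+20)/n$.*

*Proof.* **The optimal arm climbs.** Suppose $\Delta_a\ge2b(n)$. Record $+5$ for each pass of $i^*$ and $-1$ for each failure, and pad the sequence with $+5$ after the phase ends. By Lemma 1, each step has conditional mean at least $1/5$. By the Azuma–Hoeffding inequality, the first $r$ steps sum to less than $r/10$ with probability at most $e^{-r/1800}$.

The level after $r$ trials is at least this sum. So, except with probability $1801e^{-L/7200}$, the level is at least $L/40\ge\log_2n$ after every trial $r\ge L/4$.

The number of trials of $i^*$ is binomial with mean $L$. It is at least $3L/4$ except with probability $e^{-L/32}$. On these two events, at least $L/2$ of its trials are full, which proves (i).

**Every arm has few large errors.** Fix an arm $i$ and an integer $x\in[0,n]$. *Mark* a trial if it is among the first $M/80$ trials of the phase with $I>x$. Whether a trial is marked is determined before its challenger is drawn.

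Let $\chi$ indicate that the challenger is $i$ and that the trial is either marked or has $|\xi|>40\sqrt{nv}$. By Chebyshev's inequality,
$$\mathbb E[\chi\mid\mathcal F]\le\frac{\mathbf 1\{\text{marked}\}+1/80}{|S|}.$$
These conditional means sum to at most $L/40$. By Fact 2, $\sum\chi<L/12$ except with probability $e^{-L/25}$. Take a union bound over $i$ and $x$. Since $l\ge2$, the total failure probability so far is at most
$$1801e^{-L/7200}+e^{-L/32}+K(n+1)e^{-L/25}\le e^{-2l}.$$

Now choose $x=\lceil80\bar I\rceil$. If $x>n$, then $\sigma>n$ and both (ii) and (iii) are trivial. Otherwise, at most $M/80$ trials have $I>x$, so all of them are marked. Lemma 1 then shows that
$$\text{each arm has fewer than }L/12\text{ trials with }W>\sigma.\tag{3}$$

**Selection.** By (3), the score of each qualified arm $i$ is within $\sigma$ of $n(\mu_i-\mu_a)$. If $i^*$ qualifies, (ii) follows. Otherwise $\Delta_a<2b(n)$. The winning score is nonnegative, so the winner's gap is then at most $2b(n)+\sigma/n\le2\sigma/n$.

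**Qualification.** Suppose $n(\mu_a-\mu_i)>32(\sigma+20)$. A pass of $i$ with $m\ge n/32$ has $W>\sigma$. By (3), the number $k$ of such passes is below $L/12$.

The quantity $(\ell_i-\log_2n+1)_+$ starts at zero. It rises only at those $k$ passes, by at most $5$ each time, and it falls by one at each failed full trial. So $i$ has at most $k+5k<L/2$ full trials and does not qualify. ∎

### C.4 Deriving the Upper Bound

Attach a subscript $p$ to the quantities of phase $p$. The phase lasts $T_p=5n_pM_p$ rounds, and $2T_p\le T_{p+1}\le4T_p$. Its regret is exactly
$$T_p\Delta_{a_p}+\sum_{\text{trials}}m(\mu_{a_p}-\mu_i).\tag{4}$$
Put
$$Q_p=M_p\big(1+\sqrt{vn_p}+n_pb(n_p)+\mathbb E\bar I_p\big).$$
By Lemmas 1 and 2, the sum in (4) has expectation $\lesssim Q_p$. By Lemma 3(ii),
$$T_{p+1}\mathbb E\Delta_{a_{p+1}}\le20n_pM_p\Big(\frac{2\,\mathbb E\sigma_p}{n_p}+\frac1{(Kn_p)^2}\Big)\lesssim Q_p.$$
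Also $T_1\lesssim Q_1$. So the first $P$ phases have expected regret $\lesssim\sum_{p\le P}Q_p$.

Each payment is counted in $I$ for at most one trial. If it is counted, its lag spans that trial's block $B_0$. Block lengths never decrease, so a pull from phase $p$ contributes only through lags greater than $n_p$. Therefore
$$\sum_{p\le P}M_p\,\mathbb E\bar I_p\le\sum_{p\le P}T_pb(n_p)\le5M_P\sum_{p\le P}n_pb(n_p)\le10M_PD(n_P).\tag{5}$$
The last step uses $n_pb(n_p)\le2\sum_{n_p/2<h\le n_p}b(h)$. We conclude that
$$\mathbb E[\text{regret of phases }1,\dots,P]\lesssim KL_P\big(P+\sqrt{vn_P}+D(n_P)\big).\tag{6}$$

Let $P$ be the phase containing round $T$. If $P=1$, then $\mathcal R_T\le T\le T_1\lesssim K\ln T$, which implies both claims.

Otherwise $T_P/4\le T\le2T_P$. The first inequality gives $Kn_PL_P\le T$, and hence $L_P\lesssim\ln T$. The second gives $\ln T\le\ln(10Kn_PL_P)\le L_P$. Thus $n_P\le T/(K\ln T)$.

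Substitute these bounds into (6). Using $P\le2\sqrt{n_P}$ gives the first claim, and using $P\le\log_2T$ gives the second. ∎

## D Proof of Theorem 4

Both variants use $L=10^5\lceil\ln(KT)\rceil\lesssim\ln T$ in every phase. Any phase that starts by round $T$ has $n\le T$. For phases with $n\le T$, Lemma 3 fails with probability at most $(KT)^{-2}$. Inequalities (5) and (6) remain valid as long as $S$ has not changed.

### D.1 Part (a)

After each phase with $n\ge4\tau$, replace $S$ by the set of qualified arms.

Let $q\ge2$ be the first such phase, so $n_q\le8\tau$. By (6), the regret up to round $T$ in phases $1,\dots,q$ is
$$\lesssim KL\big(\ln(2\tau)+\sqrt{v\tau}+D\big).$$

From phase $q-1$ onward, $b(n)=0$ and $I=0$, so $\sigma=40\sqrt{nv}$. Fix $p>q$, and condition on a history in which the conclusions of Lemma 3 held in phases $q-1,\dots,p-1$. Then:

- $i^*\in S_p$, by (i).
- $\Delta_{a_{p-1}}$ and $\Delta_{a_p}$ are $\lesssim\sqrt{v/n_p}$, by (ii).
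- Each $i\in S_p$ has $\Delta_i\lesssim\sqrt{v/n_p}+1/n_p$, by (iii).

So a suboptimal arm $i$ remains in $S_p$ only while $n_p\lesssim v/\Delta_i^2+1/\Delta_i$.

If $S_p=\{i^*\}$, the phase has no regret. Otherwise (4) and Lemmas 1 and 2 bound its conditional expected regret by $O\big(L(|S_p|-1)(1+\sqrt{vn_p})\big)$. Charge this equally to the suboptimal arms in $S_p$. Summing over $p$, arm $i$ is charged
$$\lesssim L\Big(\ln\frac2{\Delta_i}+\frac v{\Delta_i}+\sqrt{\frac v{\Delta_i}}\Big)\lesssim L\Big(\ln\frac2{\Delta_i}+\frac v{\Delta_i}\Big).$$
Rounds that follow a failure of Lemma 3 add at most $T\log_2T/(KT)^2\le1$ in expectation. ∎

### D.2 Part (b)

We may assume $T\ge4K\ln^2T$, since otherwise the bound is trivial. Let $n=2^P\ge4$ be the largest power of two not exceeding $T/(K\ln^2T)$. Run $P$ phases with $S$ fixed. By (6), they cost $\lesssim\sqrt{KT}+KD\ln T$. If rounds remain, play only arms in the set $S'$ that qualified in phase $P$.

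On $S'$, use the following version of MOSS [Audibert and Bubeck, 2009], with growing runs as in [Wang et al., 2021]. Each arm is played in runs of lengths $1,2,4,\dots$. Put
$$H=2\sqrt{T/K}+2\ln T,\qquad c_r=\sqrt{\max\{0,\ln(T/(Kr))\}/r}.$$
After a run of length $r$, the arm's index is the average observation in that run plus $c_r+H/r$. Indices start at infinity, and each new run goes to an arm of largest index.

**Case $D>\sqrt{T/K}$.** By (5), $\mathbb E\sigma_p\lesssim\sqrt n+D$ for $p\le P$. Apply Lemma 3(ii) in phase $P-1$ and Lemma 3(iii) in phase $P$. This gives $\mathbb E\max_{i\in S'}\Delta_i\lesssim(\sqrt n+D)/n$. Any play within $S'$ therefore costs
$$\lesssim\sqrt{KT}\ln T+KD\ln^2T\lesssim KD\ln^2T.$$

**Case $D\le\sqrt{T/K}$.** Let $o$ be a best arm in $S'$. By Lemma 3(i), $\Delta_o\le2b(n)\le2D/n$ except with probability $T^{-2}$. So $T\,\mathbb E\Delta_o\lesssim1+KD\ln^2T$. It remains to bound the regret relative to $o$.

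The reward still unpaid after a fixed round is a sum of $[0,1]$ variables whose conditional means total at most $D$. By Fact 2, with probability at least $1-1/T$ it is at most $H$ after every round up to $T$. On this event, the observed and generated totals of each completed run differ by at most $H$. The complementary event costs at most $1$.

Draw the rewards of all possible runs in advance. Let $\bar x_{i,r}$ be the average total reward generated in arm $i$'s run of length $r$, and put $g_{i,r}=(|\bar x_{i,r}-\mu_i|-c_r)_+$. Integrating Hoeffding's inequality gives
$$\mathbb Eg_{i,r}\lesssim r^{-1/2}\min\{1,(Kr/T)^2\}.$$
Hence $G=\sum_rg_{o,r}$, summed over powers of two, has $\mathbb EG\lesssim\sqrt{K/T}$. The index of $o$ is always at least $\mu_o-G$.

An arm with at most one run costs at most $1$. For any other arm $i$, let $r$ be the length of its second-to-last run. The arm has fewer than $4r$ pulls in this stage. Since it was chosen again after that run,
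$$\mu_o-\mu_i\le G+g_{i,r}+2c_r+2H/r.$$
Using $rc_r\le\sqrt{T/K}$, the regret relative to $o$ is
$$\lesssim TG+\sum_{\text{started runs }(i,r)}r\,g_{i,r}+\sqrt{KT}+KH.$$

The decision to start a run is independent of that run's rewards. So the sum has expectation
$$\lesssim\mathbb E\sum_{\text{started runs}}\sqrt r\lesssim\mathbb E\sum_i\sqrt{N_i(T)}\le\sqrt{KT}.$$
The regret relative to $o$ is therefore $\lesssim\sqrt{KT}+K\ln T$, which completes the proof. ∎
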